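# Three Exponents: The Label Cost of Approximating Logistic Risk on a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganti and Gray (2013) proposed the pool based active learner LCB-AL and asked what label budget guarantees a given excess risk. We study this question for the best possible learner. The loss is logistic, the hypotheses are linear with norm at most $R$, the points have norm at most one, and the dimension and labels are arbitrary. The learner must return a hypothesis in the class whose risk is within a factor $\alpha$ of the optimum. For fixed $\alpha>1$ and $R\to\infty$, the worst-case budget is $e^{(c+o(1))R}$, and we determine $c$ exactly. It is $1$ for passive learners, $(1+1/\alpha)/2$ for learners that query a single batch, and an explicit, strictly smaller number for sequential learners. We also determine the sequential budget up to a factor polynomial in $R$, for all $\alpha\ge 1+1/R$. The lower bound applies to every modification of LCB-AL in this setting, and a learner built from its ingredients attains it.

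## 1 Introduction

In pool based active learning, a learner sees unlabeled points $x_1,\dots,x_n$ and may ask an oracle for at most $B$ of their labels. Ganti and Gray (2013) treat the hypotheses as the arms of a bandit. Their algorithm, LCB-AL, pulls the hypothesis that minimizes a lower confidence bound (LCB) on the risk plus a barrier. It then samples a point according to the loss of that hypothesis, with predictions standing in for unknown labels. They test it on linear hypotheses in a Euclidean ball of radius $R$, against competitors that include a passive learner and a batch learner. They leave its budget open, and they suggest that sharper confidence bounds should improve it.

We ask where such improvements must stop. The optimal logistic risk on the ball can be as small as $e^{-R}$, so we measure excess risk relative to the optimum. The goal is a risk of at most $\alpha$ times the optimum, for every pool and every labeling. Passive learning achieves this with about $e^R$ labels. We show exactly how much of this exponent active learning can remove.

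**Contributions.** All results are for the logistic loss, points in the unit ball of arbitrary dimension, and learners whose output lies in the ball of radius $R$. For $0\le\kappa\le1$, define

$$\beta(\kappa)=\max_{a,c\in[0,1]}\ \min\Big\{ac,\ \kappa a+\sqrt{(1-a^2)(1-c^2)}\Big\}. \tag{1}$$

For large $R$ and every $\alpha\ge1+1/R$, we prove that the optimal sequential budget is

$$1+\alpha^{-3/2}e^{\beta(1/\alpha)R}$$

up to a factor $R^{O(1)}$. In particular, the best ratio attainable with polynomially many labels is $e^{R/3}$, up to polynomial factors. We also find the exponents of the two weaker types of learner (Table 1). For every fixed $\alpha>1$ the three exponents are distinct. Thus choosing the queries saves an exponential factor, and choosing them sequentially saves another.

| Learner | $\lim_{R\to\infty}R^{-1}\log B$ | $\alpha=2$ | $\alpha\to\infty$ |
|---|---|---|---|
| Passive | $1$ | $1$ | $1$ |
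| Single batch | $(1+1/\alpha)/2$ | $0.75$ | $1/2$ |
| Sequential | $\beta(1/\alpha)$ | $\approx0.716$ | $1/2$ |

Table 1: Exponent of the worst-case budget for a fixed ratio $\alpha>1$.

Section 2 fixes the model and explains the main ideas. Section 3 proves the lower bounds, and section 4 builds the matching learners and states the main theorems. Section 5 discusses earlier work.

## 2 Towards the three exponents

### 2.1 What is being counted?

A pool is a list $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|\le1$ and fixed, hidden labels $y_i\in\{-1,+1\}$. Both $n$ and $d$ are arbitrary. Let

$$\mathcal H=\{h:\|h\|\le R\},\qquad L(u)=\log(1+e^{-u}),\qquad F(h)=\frac1n\sum_{i}L(y_i\,h\cdot x_i).$$

Let $h^*$ minimize $F$ over $\mathcal H$, and put $v=F(h^*)$. A randomized learner is *$\alpha$-accurate* if, for every pool and labeling, it returns $\hat h\in\mathcal H$ with $F(\hat h)\le\alpha v$ with probability at least $3/4$. Every learner sees the whole unlabeled pool, and none is told $v$.

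- A *passive* learner receives the labels of independent uniform indices.
- A *batch* learner chooses all its indices before seeing a label.
- A *sequential* learner may use earlier labels to choose the next index.

Let $B_{\rm pas}$, $B_{\rm bat}$ and $B_{\rm seq}$ be the smallest budgets of $\alpha$-accurate learners of each type. Throughout, $\kappa=1/\alpha$, and $R$ exceeds a sufficiently large absolute constant.

The loss is convex and decreasing. It also satisfies

$$L(-u)=L(u)+u,\qquad |L'(u)|\le L(u)\le e^{-u},\qquad L(u)\ge e^{-u}/2\ \text{ for }u\ge0. \tag{2}$$

### 2.2 Where does the sequential exponent come from?

Consider many points that share a component of length $a$ and are otherwise nearly orthogonal. If every observed label is positive, an accurate learner must predict a margin close to $Ra$. Now suppose one unseen label is negative. A competitor can put norm $Rc$ on the shared direction and spend the rest of its norm reducing its loss on that point. The first term in (1) is its margin on the positive points. The second term is the largest such margin at which it still beats the learner by a factor $\alpha$ on the negative point. A margin of $\beta R$ lets the negative point hide among about $e^{\beta R}$ others.

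The function $\beta$ is nondecreasing and 1-Lipschitz. The average of the two terms in (1) is at most $(1+\kappa a)/2$. Taking $a=c=1/\sqrt2$ therefore shows that $\beta(0)=1/2$. At $a=1$ the second term equals $\kappa$, so

$$\tfrac12\le\beta(\kappa)<\tfrac{1+\kappa}2\qquad\text{for }0<\kappa<1. \tag{3}$$

### 2.3 Outline of the learners

Write $[u]_+=\max\{u,0\}$. By (2),

$$F(h)=Z(h)+\frac1n\sum_i m_i(h),\qquad Z(h)=\frac1n\sum_iL(|h\cdot x_i|),\qquad m_i(h)=[-y_i\,h\cdot x_i]_+ .$$

The term $Z(h)$ is the risk of $h$ on its own predictions, and it costs no labels. We estimate the remaining term optimistically, ignoring mistakes that are too rare to detect. This is harmless at any point where $h^*$ pays at least a $\kappa$ fraction of what the learner pays. A geometric inequality shows that the other points are few enough to be sampled densely.

## 3 Lower bounds on the budget

We use nearly orthogonal vectors. For $k\le e^R$, $t>0$ and $d=\lceil5R/t^2\rceil$, there exist

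$$u_1,\dots,u_k\in\{\pm d^{-1/2}\}^d\quad\text{with}\quad|u_i\cdot u_j|\le t\ \text{ for }i\ne j. \tag{4}$$

Indeed, by Hoeffding's inequality a random pair violates this with probability at most $2e^{-5R/2}$. We write $e_1,\dots,e_d$ for the coordinate vectors and add one more orthogonal unit vector $e_0$.

### 3.1 Sequential learners

**Lemma 1.** *For every $\alpha\ge1$,*
$$1+B_{\rm seq}=\Omega\big(R^{-1/2}\alpha^{-3/2}e^{\beta(\kappa)R}\big).$$
*This holds already in dimension $O(R^3)$, even if the learner may return arbitrary real predictions.*

*Proof.* Fix $a,c\in(0,1]$ and put

$$b=\sqrt{1-a^2},\quad s=\sqrt{1-c^2},\quad D=5+\log\alpha,\quad \mu=\min\{Rac,\ R(\kappa a+bs)-D\}.$$

We first show that an $\alpha$-accurate learner with budget $B$ satisfies

$$1+B\ge e^\mu/(150\alpha). \tag{5}$$

We may assume $e^\mu\ge150\alpha$. Let $k=\lfloor e^{\mu-1}/\alpha\rfloor$, take (4) with $t=1/R$, and use the pool $x_i=ae_0+bu_i$, $i\le k$. Put $A=Ra-\log(20\alpha)$. Since $Ra\ge\mu$, we have $A\ge2$.

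Suppose all labels are positive. The hypothesis $Re_0$ gives $v\le e^{-Ra}$. If the learner succeeds, Markov's inequality shows that at least $9/10$ of the points have loss at most $10\alpha e^{-Ra}=e^{-A}/2\le L(A)$. Its prediction at each of these points is at least $A$.

Now suppose $y_j=-1$ and all other labels are positive. The hypothesis $h_j=(\mu/a)e_0-Rs\,u_j$ lies in $\mathcal H$, and $h_j\cdot x_i\ge\mu-1$ for $i\ne j$. Since $\kappa(2+\log(20\alpha))\le5$,

$$h_j\cdot x_j=\mu-Rbs\le\kappa Ra-D\le\kappa(A-2)-\log\alpha .$$

Therefore

$$\alpha kv\le\alpha ke^{1-\mu}+\alpha\log\big(1+\kappa e^{\kappa(A-2)}\big)\le1+(A-2)+\alpha\log(1+\kappa)\le A .$$

A prediction of at least $A$ at $x_j$ costs at least $L(-A)>A$, so it fails on this labeling.

Choose $j$ uniformly and run the learner on the all-positive labeling. With probability at least $3/4-1/10-B/k$, it predicts at least $A$ at $x_j$ without querying $j$. On this event the same run occurs, and fails, when $y_j=-1$. This probability must be at most $1/4$, so $B\ge2k/5$. This proves (5).

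If $\alpha\le R$, take a maximizer of (1). Then $\mu\ge\beta(\kappa)R-D$, and the lemma follows from (5). If $\alpha>R$, then $\beta(\kappa)R\le R/2+1$. When $D<R$, the choice $a^2=c^2=(1-D/R)/2$ gives $\mu=(R-D)/2$, which again suffices. When $D\ge R$, the claimed lower bound is $O(1)$. □

### 3.2 Batch and passive learners

Against a batch learner we add a few points whose labels spell out the index $j$. These labels force the learner to have margin almost $R$ at $x_j$, and they arrive too late for it to query $x_j$.

**Lemma 2.** *For fixed $\alpha>1$, $\ \liminf_{R\to\infty}R^{-1}\log B_{\rm bat}\ge(1+\kappa)/2$.*

*Proof.* Fix $a>0$ with $1/2<a^2<(1+\kappa)/2$, and let $b=\sqrt{1-a^2}$. Fix $\tau\in(0,1/10)$ with

$$1-9\tau>\alpha(2a^2-1). \tag{6}$$

Take (4) with $k=\lfloor e^{(a^2-2\tau)R}\rfloor$ and $t=\tau^2$, so that $d=\Theta(R)$. The pool contains $r=d^2$ copies of each $x_i=ae_0+bu_i$. It also contains one copy of each of the $2d$ points

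$$w_{l,\sigma}=\frac{\sigma e_l-pe_0}2,\qquad 1\le l\le d,\quad\sigma=\pm1,\quad p=\frac{(1-\tau)b}{a\sqrt d}.$$

In labeling $j$, every copy of every $x_i$ is positive, and $w_{l,\sigma}$ is positive exactly when $\sigma=\operatorname{sign}(u_{j,l})$. The *flipped* labeling $j$ is the same except that the copies of $x_j$ are negative.

Let $h_j^\pm=R(ae_0\pm bu_j)$. Both have margin at least $(a^2-\tau)R$ at $x_i$ for $i\ne j$. Under labeling $j$, the hypothesis $h_j^+$ has margin $R$ at $x_j$ and margin at least $\tau Rb/(2\sqrt d)$ at every $w_{l,\sigma}$. Hence

$$nv\le re^{-\tau R}+2de^{-\Omega(\sqrt R)}=o(1).$$

For large $R$, an output $\hat h$ that succeeds on labeling $j$ thus has $nF(\hat h)<\log2$. In particular, it has positive margin at every point.

Let $\bar x=ae_0+b\bar u$ be the mean of the $x_i$. Jensen's inequality gives $krL(\hat h\cdot\bar x)<1$, so $\hat h\cdot\bar x\ge\log(kr/2)\ge(a^2-2\tau)R$. Since $\|\bar u\|^2\le\tau^2+1/k\le4\tau^2$, it follows that $a\hat h_0\ge(a^2-4\tau)R$.

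The positive points $w_{l,\sigma}$ give $\operatorname{sign}(u_{j,l})\hat h_l>p\hat h_0$ for every $l$. Summing over $l$ gives $\hat h\cdot u_j\ge(1-\tau)(b/a)\hat h_0$. Therefore

$$\hat h\cdot x_j\ge(1-\tau)\hat h_0/a\ge(1-9\tau)R .$$

Under the flipped labeling $j$, this output has $nF(\hat h)\ge(1-9\tau)rR$. On the other hand,

$$nF(h_j^-)\le re^{-\tau R}+r\big((2a^2-1)R+1\big)+2d(R+1)=(2a^2-1+o(1))\,rR .$$

By (6), $\hat h$ fails on the flipped labeling.

The queries do not depend on the labels. For uniform $j$, they therefore include a copy of $x_j$ with probability at most $B/k$. When they do not, the two labelings produce the same output. Hence $3/4-B/k\le1/4$, so $B\ge k/2$. Let $\tau\to0$ and then $a^2\to(1+\kappa)/2$. □

**Lemma 3.** *For fixed $\alpha>1$ and large $R$, $\ B_{\rm pas}=\Omega(e^R/\alpha)$.*

*Proof.* Let $n=\lfloor e^{R-1}/(4\alpha)\rfloor$. Take $n-1$ positive copies of $e_0$ and one copy of $e_1$ with a uniformly random label $\sigma$. The hypothesis $(R-1)e_0+\sigma\log(4\alpha)e_1$ lies in $\mathcal H$ and gives $\alpha nv\le1/2$. With probability at least $(1-B/n)/2$, the learner does not see $\sigma$ and pays at least $\log2>1/2$ at $e_1$. Hence $B\ge n/2$. □

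## 4 Confidence bounds and matching learners

Put $\gamma=R^{-2}$. We use the following covering bound of Zhang (2002, Theorem 4).

**Theorem 1.** *For any $m$ points $z_i$ in the Euclidean unit ball and any $\varepsilon\in(0,1)$, the set $\{(h\cdot z_i)_{i\le m}:h\in\mathcal H\}$ has an $\varepsilon$-cover in the maximum norm whose cardinality has logarithm $O(R^2\varepsilon^{-2}\log(Rm/\varepsilon))$.*

The next lemma is the geometric converse to the examples of section 3.

**Lemma 4.** *Let $(h_i,z_i)_{i\in W}$ be a finite nonempty family with $h_i\in\mathcal H$ and $\|z_i\|\le1$. Let $\bar h$ and $\bar z$ be the means.*

*(a) If there is a $g\in\mathcal H$ with $h_i\cdot z_i\le\kappa\,g\cdot z_i$ for all $i$, then $\bar h\cdot\bar z\le\beta(\kappa)R$.*

*(b) If $h_i\cdot z_i\le\kappa R$ for all $i$, then $\bar h\cdot\bar z\le(1+\kappa)R/2$.*

*Proof.* Put $a=\|\bar z\|$ and $c=\|\bar h\|/R$, so that $\bar h\cdot\bar z\le Rac$. Cauchy–Schwarz applied to the centered vectors gives

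$$\bar h\cdot\bar z\le\frac1{|W|}\sum_ih_i\cdot z_i+R\sqrt{(1-a^2)(1-c^2)} .$$

In case (a), the first term on the right is at most $\kappa Ra$, and we use (1). In case (b), it is at most $\kappa R$, and we average the two bounds on $\bar h\cdot\bar z$. □

### 4.1 A stratified lower confidence bound

Let $1\le\Gamma\le e^{3R/2}$. Call scores $\zeta_1,\dots,\zeta_n\in[e^{-R}/2,1]$ *$\Gamma$-sparse* if

$$|\{i:\zeta_i\le u\}|\le\Gamma un\qquad\text{for every }u>0 .$$

Given such scores, divide the pool into the strata $P_k=\{i:e^{-k-1}<\zeta_i\le e^{-k}\}$. At most $R+2$ of them are nonempty. Put $\theta=\gamma^2/(e\Gamma)$, and query $N=\lceil R^{13}/\theta\rceil$ independent uniform points from each nonempty stratum. This costs $R^{O(1)}\Gamma$ labels.

Let $F_k$ and $Z_k$ be the analogues of $F$ and $Z$ on $P_k$, and let $\hat F_k$ be the mean loss on the sample from $P_k$. Define

$$\mathrm{LCB}(h)=\sum_k\frac{|P_k|}n\max\{Z_k(h),\ \hat F_k(h)-\theta\}. \tag{7}$$

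**Lemma 5.** *With probability at least $1-e^{-R}$, every minimizer $\hat h$ of (7) over $\mathcal H$ satisfies, for all $\alpha\ge1$,*

$$(1-3\gamma)F(\hat h)\le(\alpha+2\gamma)v+\frac1n\sum_{i:\ \zeta_i>R^2F(\hat h)}\big[m_i(\hat h)-\alpha\,m_i(h^*)\big]_+ . \tag{8}$$

*Proof.* We first show that, with the stated probability,

$$|\hat F_k(h)-F_k(h)|\le\tfrac\gamma2\,(F_k(h)+\theta)\qquad\text{for all }k\text{ and }h. \tag{9}$$

Fix $k$, put $\varepsilon=\gamma/12$, and consider the shifted losses $L(y_i\,h\cdot x_i)+\theta\in[\theta,R+2]$. Call two positive numbers $t$-close if their logarithms differ by at most $t$.

If (9) fails at $h$, the sample mean of the shifted loss is not $4\varepsilon$-close to its expectation. By Chebyshev's inequality, the mean of a second, independent sample is $\varepsilon$-close to the expectation with probability at least $1/2$. In that case the two sample means are not $3\varepsilon$-close.

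Condition on the $N$ unordered pairs formed by the two samples. Take the cover of Theorem 1 for the $2N$ vectors $y_ix_i$, clipped to $[-R,R]$. By (2), $\log(L+\theta)$ is 1-Lipschitz. Hence some element of the cover has sample sums $S,S'$ that are not $\varepsilon$-close, which implies $|S-S'|\ge\varepsilon(S+S')/3$. For one element, Hoeffding's inequality over the random order within each pair bounds the probability of this by

$$2\exp\Big(-\frac{\varepsilon^2(S+S')}{18(R+2)}\Big)=e^{-\Omega(R^8)},$$

since $S+S'\ge2N\theta$. The cover has $e^{O(R^7)}$ elements, so a union bound proves (9).

Put $M_k=F_k-Z_k$, the mean of $m_i$ on $P_k$, and let

$$\Delta(h)=\sum_k\frac{|P_k|}n\min\{M_k(h),\theta\}.$$

Replacing $\hat F_k$ by $F_k$ in (7) gives exactly $F-\Delta$. If $F_k(h)\ge\theta/2$, this replacement changes the $k$th maximum by at most $2\gamma F_k(h)$. Otherwise both maxima equal $Z_k(h)$. Thus $|\mathrm{LCB}-(F-\Delta)|\le2\gamma F$, and

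$$(1-2\gamma)F(\hat h)\le(1+2\gamma)v+\Delta(\hat h)-\Delta(h^*). \tag{10}$$

Let $U$ be the union of the strata that contain a score at most $R^2F(\hat h)$. By sparsity, these strata contribute at most

$$\theta|U|/n\le e\theta\Gamma R^2F(\hat h)=\gamma F(\hat h)$$

to $\Delta(\hat h)$. On every other stratum, use

$$\min\{M_k(\hat h),\theta\}\le\alpha\min\{M_k(h^*),\theta\}+[M_k(\hat h)-\alpha M_k(h^*)]_+ .$$

By convexity of $[\,\cdot\,]_+$, it follows that $\Delta(\hat h)$ is at most $\gamma F(\hat h)+\alpha\Delta(h^*)$ plus the last term of (8). Substitute this in (10) and use $\Delta(h^*)\le v$. □

### 4.2 Choosing a single batch

**Lemma 6.** *For every $\alpha\ge1$, a batch learner with $\exp\big((1+\kappa)R/2+O(R^{2/3})\big)$ labels achieves $F(\hat h)\le(1+7\gamma)\alpha v$ with probability at least $1-e^{-R}$.*

*Proof.* Use the label-free scores

$$\zeta_i=\min\{Z(h):h\in\mathcal H,\ |h\cdot x_i|\le\kappa R\}.$$

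We claim that they are $\Gamma$-sparse with $\Gamma=2\exp((1+\kappa)R/2+2R^{2/3})$.

Suppose $U=\{i:\zeta_i\le u\}$ is nonempty, and let $h_i$ attain the minimum defining $\zeta_i$. Put $\lambda=R^{-2/3}$. Choose a nonempty $W\subseteq U$ that maximizes $\|\bar x_W\|^2+\lambda\log|W|$, where $\bar x_W$ is the mean of the points in $W$. Comparison with $U$ gives $|W|\ge e^{-1/\lambda}|U|$.

Split $W$ into any two nonempty parts, with proportions $q,1-q$ and means $\bar x_+,\bar x_-$. Comparing $W$ with each part and averaging gives

$$q(1-q)\|\bar x_+-\bar x_-\|^2=q\|\bar x_+\|^2+(1-q)\|\bar x_-\|^2-\|\bar x_W\|^2\le\lambda\log2 .$$

For $h\in\mathcal H$, split according to whether $h\cdot(x_j-\bar x_W)>0$. Then

$$\frac1{|W|}\sum_{j\in W}|h\cdot(x_j-\bar x_W)|=2q(1-q)\,h\cdot(\bar x_+-\bar x_-)\le R\sqrt\lambda=R^{2/3}. \tag{11}$$

If one part is empty, the left side is zero and the bound still holds.

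We may replace $h_i$ by $-h_i$, so assume $h_i\cdot\bar x_W\ge0$ for all $i\in W$. By Lemma 4(b), some $i\in W$ has $h_i\cdot\bar x_W\le(1+\kappa)R/2$. For this $i$, (11) and Jensen's inequality give

$$un\ge nZ(h_i)\ge|W|\,L\big((1+\kappa)R/2+R^{2/3}\big).$$

The claim follows from (2).

Now apply Lemma 5. On the segment from $\hat h$ to $h^*$, convexity of $F$ gives $Z\le F\le F(\hat h)$. So if $\zeta_i>R^2F(\hat h)$, then $|h\cdot x_i|>\kappa R$ along the whole segment. The two endpoints therefore predict the same sign at $x_i$, and $\alpha|h^*\cdot x_i|>R\ge|\hat h\cdot x_i|$. Hence the sum in (8) vanishes. □

### 4.3 Finding the signs by loss-proportional sampling

The sequential learner begins by guessing all the labels. Algorithm 1 uses the rule that LCB-AL applies to unqueried points, without a minimum probability. It pulls the surviving hypothesis of smallest norm, which also minimizes the barrier $-\log(R^2-\|h\|^2)$.

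---

**Algorithm 1.** **Input:** the pool, $R$, and $\rho\in[0,R/3]$.

1. Set $\mathcal C_1=\mathcal H$, $t=1$, $K=3e^{(R-3\rho)/2}$ and $N=\lceil R^5K\rceil$.
2. While $\mathcal C_t\ne\emptyset$:
   - Let $h_t$ be the point of smallest norm in $\mathcal C_t$.
   - Draw $N$ independent indices with probabilities $p_i\propto L(|h_t\cdot x_i|)$, and query them.
   - For these indices, compute $w_i=L(|h_t\cdot x_i|)+e^{-\rho}\,\mathbf 1\{-(R-\rho)/2\le y_i\,h_t\cdot x_i\le0\}$.
   - Set $\mathcal C_{t+1}=\big\{h\in\mathcal C_t:\sum_{\rm draws}\frac{w_i}{p_i}\big(y_i(h-h_t)\cdot x_i-1\big)\ge0\big\}$, and increase $t$.
3. For each pair of classifiers $\operatorname{sign}(h_t\cdot x)$ that differ on the pool, query $\lceil R\rceil$ independent uniform points where they differ. Take $\operatorname{sign}(0)=1$. One classifier *beats* the other if it is right on more than $2/3$ of these points.
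4. Return the predictions $\bar y_1,\dots,\bar y_n$ of an unbeaten classifier, or of any classifier if none is unbeaten.

---

**Lemma 7.** *Algorithm 1 uses $R^{O(1)}e^{(R-3\rho)/2}$ labels. With probability $1-O(1/R)$, the set $E=\{i:\bar y_i\ne y_i\}$ satisfies $|E|\le72e^\rho vn$.*

*Proof.* Each $\mathcal C_t$ is closed and convex, so $(h-h_t)\cdot h_t\ge0$ on $\mathcal C_t$. Every $h\in\mathcal C_{t+1}$ has $\|h-h_t\|\ge1$. Hence $\|h_{t+1}\|^2\ge\|h_t\|^2+1$, and there are at most $R^2+1$ rounds. This gives the budget.

Fix a round and condition on the past. Define $w_i$ by the same formula for all indices. Put

$$G=\frac1n\sum_iw_i,\qquad Z=Z(h_t)\le G,\qquad a_i=y_i\,h_t\cdot x_i,\qquad b_i=y_i\,h^*\cdot x_i .$$

We claim that

$$w_i(2+a_i-b_i)\le11L(b_i). \tag{12}$$

Note that $w_i\le2e^{-[a_i]_+}$. If $b_i\ge0$, the inequality $s\le e^{s-1}$ bounds the left side by $2e^{1-b_i}\le4eL(b_i)$. If $b_i<0$, the left side is at most $4+2|b_i|\le8L(b_i)$. This proves (12).

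Suppose $G>22v$. For $i$ drawn from $p$, let

$$X=\frac{w_i}{L(|a_i|)}(b_i-a_i-1).$$

By (12), $\mathbb EX\ge(G-11v)/Z\ge G/(2Z)$. Also $w_i/L(|a_i|)\le K$, so $\mathbb EX^2\le9R^2KG/Z$. By Chebyshev's inequality, the new constraint excludes $h^*$ with probability at most $36R^2K/N\le36R^{-3}$.

The last set $\mathcal C_t$ is empty, so some round removes $h^*$. With probability $1-O(1/R)$, that round has $G\le22v$. We count the points with $a_i\le0$ in that round, where $h^*\in\mathcal C_t$.

Those with $a_i\ge-(R-\rho)/2$ number at most $e^\rho Gn\le22e^\rho vn$. For the others, observe that

$$\|h^*-2h_t\|^2=\|h^*\|^2-4(h^*-h_t)\cdot h_t\le R^2 .$$

Thus $b_i\le2a_i+R<\rho$. Each such point costs $h^*$ at least $e^{-\rho}/2$, so there are at most $2e^\rho vn$ of them. The best classifier in step 3 therefore makes at most $24e^\rho vn$ mistakes.

By Hoeffding's inequality, all frequencies in step 3 are within $1/12$ of their means with probability $1-O(1/R)$. The best classifier is then unbeaten. Moreover, it is wrong on at least a quarter of the points where it differs from any other unbeaten classifier. So every unbeaten classifier makes at most three times as many mistakes as the best. □

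### 4.4 Sequential queries and the main theorems

Given the output of Algorithm 1, put $z_i=\bar y_ix_i$ and $\bar F(h)=\frac1n\sum_iL(h\cdot z_i)$. The function $\bar F$ is convex and known to the learner. By (2),

$$|\bar F(h)-F(h)|\le R|E|/n\qquad\text{for all }h\in\mathcal H. \tag{13}$$

**Lemma 8.** *For every $\alpha\ge1$, a sequential learner with $R^{O(1)}e^{\beta(\kappa)R}$ labels achieves $F(\hat h)\le(1+7\gamma)\alpha v$ with probability $1-O(1/R)$.*

*Proof.* Run Algorithm 1 with $\rho=0$. This fits the budget because $\beta\ge1/2$. Set $g_0=0$ and $T=\lceil R^4\rceil$. In round $j=1,\dots,T$, define

$$t_i^j=\max_{0\le l<j}g_l\cdot z_i\in[0,R],\qquad\zeta_i^j=\min\{\bar F(h):h\in\mathcal H,\ h\cdot z_i\le\kappa t_i^j\}.$$

Draw fresh samples for these scores, and let $g_j$ minimize (7). Return $\hat h=\frac1T\sum_{j=1}^Tg_j$.

We first check sparsity. Divide $\{i:\zeta_i^j\le u\}$ into at most $T$ parts, according to an index $l$ that attains $t_i^j$. On a nonempty part $W$, let $h_i$ attain $\zeta_i^j$, and take means as in Lemma 4. Convexity and Lemma 4(a) give

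$$un\ge n\bar F(\bar h)\ge|W|\,L(\bar h\cdot\bar z)\ge|W|\,L(\beta(\kappa)R).$$

The scores are therefore $2Te^{\beta(\kappa)R}$-sparse, which gives the budget.

With probability $1-O(1/R)$, we have $|E|\le72vn$ and (8) holds in every round. By (13), both $\bar F(g_j)$ and $\bar F(h^*)$ are then at most $R^2F(g_j)$. So every $i$ with $\zeta_i^j>R^2F(g_j)$ satisfies

$$g_j\cdot z_i>0\qquad\text{and}\qquad h^*\cdot z_i>\kappa t_i^j .$$

If such an $i$ is outside $E$, then $m_i(g_j)=0$. If it is in $E$, then

$$[m_i(g_j)-\alpha\,m_i(h^*)]_+\le[g_j\cdot z_i-t_i^j]_+=t_i^{j+1}-t_i^j .$$

For each $i$, these increments sum over $j$ to at most $R$. Averaging (8) over the rounds and using convexity of $F$, we obtain

$$(1-3\gamma)F(\hat h)\le(\alpha+2\gamma)v+\frac{R|E|}{nT}\le(\alpha+3\gamma)v. \qquad\square$$

We can now combine the two directions.

**Theorem 2.** *In the model of section 2.1, there are absolute constants $C$ and $R_0$ such that, for all $R\ge R_0$ and $\alpha\ge1+1/R$,*

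$$R^{-C}\Lambda\le1+B_{\rm seq}\le R^C\Lambda,\qquad\text{where }\ \Lambda=1+\alpha^{-3/2}e^{\beta(1/\alpha)R}.$$

*Proof.* The lower bound follows from Lemma 1.

If $\alpha<145R$, apply Lemma 8 with $\alpha'=\alpha/(1+1/R)$. Then $(1+7\gamma)\alpha'\le\alpha$ and $\beta(1/\alpha')R\le\beta(1/\alpha)R+1$. The factor $\alpha^{-3/2}$ is absorbed in $R^C$.

If $\alpha\ge145R$, run Algorithm 1 with $\rho=\min\{R/3,\log(\alpha/(145R))\}$ and return a minimizer of $\bar F$ over $\mathcal H$. By Lemma 7 and (13), with probability $1-O(1/R)$ its risk is at most $(1+144Re^\rho)v\le\alpha v$. The budget is $R^{O(1)}(1+\alpha^{-3/2}e^{R/2})\le R^{O(1)}\Lambda$. □

**Theorem 3.** *In the model of section 2.1, for every fixed $\alpha>1$, as $R\to\infty$,*

$$\frac{\log B_{\rm pas}}R\to1,\qquad\frac{\log B_{\rm bat}}R\to\frac{1+1/\alpha}2,\qquad\frac{\log B_{\rm seq}}R\to\beta(1/\alpha).$$

*The three limits are strictly decreasing in this order.*

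*Proof.* Theorem 2 gives the sequential limit. Lemma 2 and Lemma 6, the latter applied with $\alpha/(1+1/R)$, give the batch limit.

For the passive limit, Lemma 3 is the lower bound. For the upper bound, apply Lemma 5 with all scores equal to $e^{-R}/2$, with $\Gamma=2e^R$, and with ratio one. There is a single stratum, so the sampling is passive, and the sum in (8) is empty.

The strict inequalities follow from (3). □

**Population risk.** Both theorems also hold for the population risk when the pool is an i.i.d. sample of size $n\ge e^{3R}$. The expected uniform difference between the two risks is $O(R/\sqrt n)$ (Bartlett and Mendelson, 2002), and both are at least $e^{-R}/2$. They therefore agree within a factor $1\pm e^{-R/3}$ with probability $1-o(1)$, and the slack in our learners absorbs this. For the lower bounds, take the population to be uniform on the hard pool.

## 5 Related Work

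The closest work is Ganti and Gray (2013). We take from it the setting, optimism about the risk, the barrier, and sampling by the loss on predicted labels. Their confidence bound has width at least of order $1/t$ after $t$ rounds, so it cannot resolve risks of order $e^{-R}$ in substantially fewer than $e^R$ rounds. Our bound (7) may also miss some of the risk. Lemma 5 compares what it misses for $\hat h$ with what it misses for $h^*$.

Hanneke and Yang (2010) show that proper active learning with convex losses often has the same minimax rate as passive learning. Hazan et al. (2014) show that exponential dependence on $R$ is inherent in fast rates for proper logistic regression. The bounds of Srebro et al. (2010) already give the passive budget $R^{O(1)}e^R$. That is the best earlier dimension-free upper bound we know for our criterion, even for active learners. The new statements here are the batch and sequential bounds, in both directions.

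Zhou et al. (2025) give an active logistic learner that is competitive on each instance, and Gentile et al. (2022) analyze a learner with several batches whose bounds contain $e^R$. Both assume that the labels follow the logistic model, and they use other error measures. The relative-error coresets of Munteanu et al. (2018) and Mai et al. (2021) depend on the dimension and on a complexity parameter of the labeled data.

Hiding one exceptional label is a standard lower bound technique (Dasgupta, 2004), formalized by the star number (Hanneke and Yang, 2015). Kane et al. (2017) give such examples with constant margin. Lemma 1 optimizes this type of example for the logistic risk, and Theorem 2 shows that no other example has a larger exponent.

Several devices in the upper bounds are also borrowed. The scores follow sensitivity sampling (Langberg and Schulman, 2010). The minimum-norm iteration is in the style of Li and Long (2002), and comparing classifiers where they disagree follows Hanneke (2012). The choice of $W$ in Lemma 6 is an energy increment argument in the spirit of Frieze and Kannan (1999). The proof of (9) is the usual double-sample argument.

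## 6 Discussion

For the logistic loss on a ball, Theorem 2 limits what any choice of confidence bound, regularizer or sampling rule can achieve in the worst case. For a large constant ratio, active learning reduces the passive budget to roughly its square root and no further. We do not claim that LCB-AL as originally specified attains this budget.

The hard pools have exponentially small optimal risk, and other pools can be much easier. Our upper bounds count labels only. Algorithm 1 solves convex problems, but minimizing (7) and computing the batch scores are nonconvex problems, and we make no claim about their running time.

Two questions remain. Lemma 2 uses the requirement that the output lie in $\mathcal H$, so the batch exponent for unrestricted predictors is open. The exponent for a fixed number of batches greater than one is also open. By Theorem 3, it lies between $\beta(1/\alpha)$ and $(1+1/\alpha)/2$.

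## References

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

R. Ganti and A. G. Gray. Building bridges: Viewing active learning from the multi-armed bandit lens. arXiv:1309.6830, 2013.

C. Gentile, Z. Wang, and T. Zhang. Fast rates in pool-based batch active learning. arXiv:2202.05448, 2022.

S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 13, 2012.

S. Hanneke and L. Yang. Negative results for active learning with convex losses. In *AISTATS*, 2010.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

E. Hazan, T. Koren, and K. Y. Levy. Logistic regression: Tight bounds for stochastic and online optimization. In *COLT*, 2014.

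D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

Y. Li and P. M. Long. The relaxed online maximum margin algorithm. *Machine Learning*, 46, 2002.

T. Mai, C. Musco, and A. B. Rao. Coresets for classification – simplified and strengthened. In *NeurIPS*, 2021.

A. Munteanu, C. Schwiegelshohn, C. Sohler, and D. P. Woodruff. On coresets for logistic regression. In *NeurIPS*, 2018.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

Y. Zhou, E. Price, and T. Nguyen. Near-polynomially competitive active logistic regression. In *AISTATS*, 2025.
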